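\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ered}{\mathcal{E}_{\mathrm{red}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\msd}{MSD}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\title{A Short Proof of the Sharp Singularity-Degree Bound for
Equality-Generated SDP--RLT Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu proved that the equality-generated SDP--RLT relaxation of a nonempty set
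$\{x\in\{0,1\}^n: Ax=b\}$ has singularity degree at most $\min\{m,n-m\}$
when $0<m=\rank(A)<n$, and that this bound is sharp for each $m$. We give a
short, self-contained proof. In $\pm1$ coordinates, a facial-reduction step of
the reduced formulation replaces a subspace by its radical with respect to a
diagonal bilinear form. We show that every such step moves the subspace
strictly closer to the family of partition spaces, that is, the spaces of
vectors constant on the blocks of a partition of the coordinates. The finest
partition gives the bound $m$, and the coarsest gives $n-m$. Other partitions
give bounds that can be much smaller than both.
\end{abstract}

\section{Introduction}

A feasible semidefinite program (SDP) without a positive definite feasible
point can be regularized by facial reduction. The fewest steps that suffice is
its singularity degree, written $\sd$. This number controls the exponent in
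Sturm's H\"older error bound \cite{sturm}, so it is useful to bound it directly
from the data.

We consider the binary set $P(A,b):=\{x\in\{0,1\}^n\mid Ax=b\}$, which is
always assumed to be nonempty. Applying the Reformulation--Linearization
Technique (RLT) \cite{sherali} to the equations $Ax=b$ strengthens its Shor
relaxation to
\[
\mathcal R(A,b):=
\left\{
Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0
\ \middle|\
\diag(X)=x,\ Ax=b,\ AX=bx^T
\right\}.
\]
Let $m:=\rank(A)$. The main theorem of Hu \cite{hu-rlt} states that
\begin{equation}\label{eq:main}
    \sd(\mathcal R(A,b))\leq\min\{m,n-m\}\qquad(0<m<n),
\end{equation}
and that equality occurs for each such pair $(m,n)$. The largest singularity
degree in $n$ variables is then $1$ for $n=1$ and $\lfloor n/2\rfloor$ for
$n\geq2$. Hu also shows that $\min\{m,n-m\}$ bounds the length of \emph{every}
facial-reduction sequence of the reduced formulation, in which the cone is
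replaced by the face determined by the linear equations.

We reprove all of these statements. The difficult one is the bound by $m$, and
we obtain it from a potential function. Faces of the semidefinite cone
correspond to subspaces, and the potential is the distance from the current
subspace to a partition space, measured by counting dimensions. Two facts make
it decrease. Passing to radicals never increases the distance between two
subspaces. Moreover, for a diagonal form, the radical of a partition space
becomes a partition space again once the all-ones vector is added.

\paragraph{Relation to prior work.}
Facial reduction is due to Borwein and Wolkowicz \cite{bw}, and singularity
degree to Sturm \cite{sturm}. Structural bounds are known for semidefinite
matrix completion \cite{tanigawa} and for Shor relaxations of linearly
constrained binary sets \cite{hu-shor}.

The only earlier proof of \eqref{eq:main} known to us is the original one. It
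estimates the support of the first multiplier in terms of three ranks
\cite[Lemma~5.1]{hu-rlt}. It then restricts the remaining sequence to an
auxiliary face and counts the steps that collapse
\cite[Lemmas~3.4, 3.5 and~5.2]{hu-rlt}. Finally, it deletes zero or repeated
constraints and applies strong induction to the resulting smaller SDP
\cite[Theorem~5.1]{hu-rlt}. Lemmas~\ref{lem:radical} and~\ref{lem:descent}
below replace this whole argument. They need no auxiliary SDP, they treat rank
and nullity together, and they give a stronger bound. Our merging of blocks was
suggested by Hu's auxiliary restriction, which makes the constraints in the
support of a multiplier coincide.

The remaining ingredients are adapted from earlier work. The passage from $0/1$
to $\pm1$ relaxations is classical; see \cite{lpr}. Switching at a feasible
point, combining the first two steps, and the polynomial example for sharpness
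all come from \cite{hu-rlt}. We only shorten their verification and treat all
ranks at once. The distance between subspaces is the one used in network coding
by K\"otter and Kschischang \cite{kk}.

\paragraph{Organization.}
Section~\ref{sec:prelim} describes facial reduction in terms of subspaces, and
Section~\ref{sec:form} puts the relaxation in $\pm1$ form.
Section~\ref{sec:lower} verifies the extremal example.
Section~\ref{sec:upper} contains the new argument and deduces Hu's theorem.

\section{Subspaces and facial reduction}\label{sec:prelim}

\subsection{Notation}

Vectors in $\R^{n+1}$ have coordinates $0,\ldots,n$. The unit vectors are
$e_0,\ldots,e_n$, and their sum is $\one$. The space $\Sym^{n+1}$ of symmetric
matrices carries the trace inner product, and $\Sym^{n+1}_+$ is its positive
semidefinite cone. For a subspace $U\subseteq\R^{n+1}$, put
\[
    \Sym(U):=\{Y\in\Sym^{n+1}\mid\range(Y)\subseteq U\},
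    \qquad
    F(U):=\Sym(U)\cap\Sym^{n+1}_+.
\]
The matrices $uu^T$ with $u\in U$ span $\Sym(U)$, and their sums form $F(U)$.

For $W\in\Sym^{n+1}$, let $W|_U$ be the bilinear form $(u,v)\mapsto u^TWv$ on
$U$. Thus $W\in\Sym(U)^\perp$ exactly when $W|_U=0$. The \emph{radical} of $U$
with respect to $W$ is
\[
    \rad_WU:=\{u\in U\mid u^TWv=0\text{ for all }v\in U\}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:isotropic}
    \rad_WU=\{u\in U\mid u^TWu=0\}
    \qquad\text{whenever } W|_U\succeq0.
\end{equation}

\subsection{Facial-reduction sequences}

A \emph{system} $L\cap F_0$ consists of an affine subspace
$L\subseteq\Sym^{n+1}$ and a face $F_0$ of $\Sym^{n+1}_+$ that meets it. Write
$L^\perp$ for the set of matrices orthogonal to every member of $L$, and $F^*$
for the dual cone of $F$. A facial-reduction step passes from a face $F$ to
$F\cap W^\perp$, using an \emph{exposing matrix}
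$W\in L^\perp\cap(F^*\setminus F^\perp)$. A \emph{facial-reduction sequence} is
a chain of such steps from $F_0$ to the smallest face containing $L\cap F_0$.
Such a sequence always exists \cite{bw}. The least and greatest possible
lengths are the singularity degree $\sd$ and the maximum singularity degree
$\msd$. An invertible congruence $Y\mapsto QYQ^T$ preserves both, since
exposing matrices correspond under $W\mapsto Q^{-T}WQ^{-1}$.

The faces of $\Sym^{n+1}_+$ are the cones $F(U)$, so we record a sequence as a
chain of subspaces $U_0\supsetneq\cdots\supsetneq U_d$. By
\eqref{eq:isotropic}, its steps are
\begin{equation}\label{eq:step}
    U_j=\rad_{W_j}U_{j-1},
    \qquad W_j\in L^\perp,
    \qquad 0\neq W_j|_{U_{j-1}}\succeq0.
\end{equation}
The last subspace $U_d$ is the sum of the ranges of the feasible matrices.

\section{The SDP--RLT relaxation in \texorpdfstring{$\pm1$}{+-1} coordinates}
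\label{sec:form}

\subsection{Change of variables}

For a subspace $V\subseteq\R^{n+1}$ containing $\one$, define
\[
    L_V:=\{Y\in\Sym(V)\mid\diag(Y)=\one\},
    \qquad
    \mathcal E(V):=L_V\cap\Sym^{n+1}_+,
    \qquad
    \Ered(V):=L_V\cap F(V).
\]
The two systems have the same feasible set, which contains $\one\one^T$.
Sequences for $\mathcal E(V)$ start at $U_0=\R^{n+1}$, while those for the
\emph{reduced formulation} $\Ered(V)$ start at $U_0=V$.

Given $\bar x\in P(A,b)$, define an invertible triangular matrix $Q$ and a
subspace $V$ by
\begin{equation}\label{eq:Q}
    (Qz)_0:=z_0,\qquad
    (Qz)_i:=(1-2\bar x_i)(z_0-2z_i)\quad(i\geq1),\qquad
    V:=Q\ker\begin{pmatrix}-b&A\end{pmatrix}.
\end{equation}

\begin{lem}\label{lem:form}
The subspace $V$ in \eqref{eq:Q} contains $\one$ and has codimension
$\rank(A)$. The congruence $Y\mapsto QYQ^T$ carries the system
$\mathcal R(A,b)$ to $\mathcal E(V)$. Every subspace containing $\one$ arises
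in this way with $b=0$ and $\bar x=0$.
\end{lem}

\begin{proof}
The first claim follows from $b=A\bar x$ and $Q\binom{1}{\bar x}=\one$. The
diagonal entries of $QYQ^T$ are $Y_{00}$ and $Y_{00}+4(Y_{ii}-Y_{0i})$ for
$i\geq1$. They all equal $1$ exactly when $Y_{00}=1$ and $\diag(X)=x$. The
other equations of $\mathcal R(A,b)$ read $(-b\ \ A)Y=0$, which means
$QYQ^T\in\Sym(V)$. Finally, take $\bar x=0$, so that $Qe_0=\one$. If
$\one\in V$, then $Q^{-1}V$ contains $e_0$ and is therefore the kernel of a
matrix of the form $(0\ \ A)$.
\end{proof}

The reduced formulation $\mathcal T(C)$ of \cite{hu-rlt} is $\mathcal R(A,0)$
on the face $F(\ker(0\ \ A))$, written in a basis of that kernel. The
congruence above identifies it with $\Ered(V)$.

\subsection{Exposing matrices and the reduced formulation}

\begin{lem}\label{lem:diagonal}
A symmetric matrix $W$ lies in $L_V^\perp$ if and only if $W|_V=D|_V$ for some
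diagonal matrix $D$ of trace zero.
\end{lem}

\begin{proof}
Let $\mathcal D$ be the space of diagonal matrices of trace zero, so that
$\mathcal D^\perp$ consists of the matrices with constant diagonal. The set
$L_V$ is the slice $Y_{00}=1$ of the linear space
$\Sym(V)\cap\mathcal D^\perp$. Being nonempty, it spans that space. Hence
$L_V^\perp=\Sym(V)^\perp+\mathcal D$.
\end{proof}

As observed in \cite[Lemma~3.3 and Proposition~1]{hu-rlt}, the passage from
$\R^{n+1}$ to $V$ can be absorbed into the next step.

\begin{lem}\label{lem:merge}
$\sd(\mathcal E(V))\leq\max\{1,\sd(\Ered(V))\}$.
\end{lem}

\begin{proof}
We may assume $V\neq\R^{n+1}$, since otherwise the systems coincide. Take a
shortest sequence $V=U_0\supsetneq\cdots\supsetneq U_d$ for $\Ered(V)$. Let $W$
be its first exposing matrix, or $W=0$ if $d=0$. Let $\Pi$ be the orthogonal
projector onto $V$. The matrix $\Pi W\Pi+(I-\Pi)$ is nonzero and positive
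semidefinite, with kernel $\rad_WV$. Its form agrees with that of $W$ on $V$,
so it lies in $L_V^\perp$. It therefore leads in one step from $\R^{n+1}$ to
$U_1$, or to $U_0$ if $d=0$. The remaining steps are unchanged.
\end{proof}

\section{A relaxation of high singularity degree for every rank}
\label{sec:lower}

The following is Hu's Vandermonde example
\cite[Section~4 and Corollary~5.2]{hu-rlt} in the present coordinates. As in
that paper, the analysis rests on the standard propagation of zeros in a
positive semidefinite Hankel matrix.

Fix $0<m<n$ and put $k:=\min\{m,n-m\}$, so that $2k\leq m+k\leq n$. Let
\begin{equation}\label{eq:example}
    V:=\{v\in\R^{n+1}\mid
    v_i=p(i)\ (0\leq i\leq m+k)\text{ for some }p\in\R[t],\ \deg p\leq k\}.
\end{equation}
This space contains $\one$. Its dimension is $(k+1)+(n-m-k)$, so its
codimension is $m$.

\begin{prop}\label{prop:lower}
For $V$ in \eqref{eq:example}, every facial-reduction sequence for
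$\mathcal E(V)$ or $\Ered(V)$ has length at least $k$. If $k=n-m$, then
$\one\one^T$ is the only feasible matrix.
\end{prop}

\begin{proof}
Let $U_0\supsetneq\cdots\supsetneq U_d$ be such a sequence. Put $c_0:=\one$ and
$c_j:=(i^j)_{i=0}^n$ for $j\geq1$. Then $c_0,\ldots,c_k\in V\subseteq U_0$.

Write a feasible matrix as $\sum_\ell v_\ell v_\ell^T$ with $v_\ell\in V$, and
let $p_\ell$ be the polynomial belonging to $v_\ell$. The polynomial
$\sum_\ell p_\ell^2-1$ has degree at most $2k$ and vanishes at
$0,\ldots,m+k$, so it is zero. Leading terms of real squares cannot cancel, so
each $p_\ell$ is constant. Thus every vector of $U_d$ is constant on the
coordinates $0,\ldots,m+k$. This proves the second claim and shows that
$c_1\notin U_d$.

Now consider a step from $U$ to $\rad_WU$, and suppose that
$c_0,\ldots,c_s\in U$ with $1\leq s\leq k$. Take $D$ as in
Lemma~\ref{lem:diagonal}. Then
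\[
    c_0^TWc_0=\tr D=0,
    \qquad
    c_j^TWc_j=\sum_{i=0}^nD_{ii}\,i^{2j}=c_{j-1}^TWc_{j+1}
    \quad(1\leq j<s).
\]
By \eqref{eq:isotropic}, these identities put $c_0,c_1,\ldots,c_{s-1}$ in
$\rad_WU$, one after another. If $d<k$, it follows that $U_d$ contains
$c_0,\ldots,c_{k-d}$, contradicting $c_1\notin U_d$.
\end{proof}

\section{The sharp upper bound through partition spaces}\label{sec:upper}

\subsection{The distance between radicals}

For subspaces $U,V\subseteq\R^{n+1}$, define
\begin{align}
    \dist(U,V)&:=\dim U+\dim V-2\dim(U\cap V)\label{eq:dist-cap}\\
    &\phantom{:}=2\dim(U+V)-\dim U-\dim V.\label{eq:dist-sum}
\end{align}
This is a metric \cite{kk}. Indeed, the triangle inequality through a third
subspace $Z$ amounts to
$\dim(U\cap Z)+\dim(V\cap Z)\leq\dim Z+\dim(U\cap V)$, which holds because
$U\cap Z$ and $V\cap Z$ lie in $Z$ and meet inside $U\cap V$.

The first lemma is a subspace version of the familiar fact that deleting a row
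and the matching column of a symmetric matrix changes its nullity by at most
one. It requires no positivity.

\begin{lem}\label{lem:radical}
For every $W\in\Sym^{n+1}$ and all subspaces $U,V\subseteq\R^{n+1}$,
\[
    \dist(\rad_WU,\rad_WV)\leq\dist(U,V).
\]
\end{lem}

\begin{proof}
Since $\dist(U,V)=\dist(U,U\cap V)+\dist(U\cap V,V)$, the triangle inequality
reduces the claim to the case $U\subseteq V$. Put
\[
    Z:=\rad_WU\cap\rad_WV=U\cap\rad_WV,
    \qquad
    H:=U+\rad_WV.
\]
Then $\dim\rad_WV-\dim Z=\dim H-\dim U$. A vector of $\rad_WU$ is already
$W$-orthogonal to $H$, so it lies in $Z$ as soon as it is $W$-orthogonal to a
fixed complement of $H$ in $V$. Hence
$\dim\rad_WU-\dim Z\leq\dim V-\dim H$. Adding the two relations gives the
claim.
\end{proof}

\subsection{The effect of one facial-reduction step}

The \emph{partition space} of a partition of $\{0,\ldots,n\}$ consists of all
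vectors that are constant on each block.

\begin{lem}\label{lem:descent}
Let $U$ be a subspace containing $\one$. Let $D$ be a diagonal matrix of trace
zero with $0\neq D|_U\succeq0$, and put $U':=\rad_DU$. For every partition
space $B$ there is a partition space $B'$ with
\[
    \dist(U',B')<\dist(U,B).
\]
\end{lem}

\begin{proof}
Call $\sum_{i\in S}D_{ii}$ the \emph{weight} of a block $S$ of $B$. In the
basis of block indicator vectors, the form $D|_B$ is diagonal, with the weights
as its entries. Hence $\rad_DB$ is spanned by the indicators of the blocks of
weight zero.

If all weights are zero, then $D|_B=0$, and \eqref{eq:isotropic} gives
$U'\cap B=U\cap B$. Since $\dim U'<\dim U$, formula \eqref{eq:dist-cap} shows
that $B':=B$ works.

Otherwise $\one\notin\rad_DB$. Merge all blocks of nonzero weight into one. The
resulting partition space is $B':=\rad_DB\oplus\R\one$. Since
$\one^TD\one=0$, we have $\one\in U'$ by \eqref{eq:isotropic}, and so
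$U'+B'=U'+\rad_DB$. Formula \eqref{eq:dist-sum} and Lemma~\ref{lem:radical}
now give
\[
    \dist(U',B')=\dist(\rad_DU,\rad_DB)-1\leq\dist(U,B)-1.\qedhere
\]
\end{proof}

\subsection{The rank--nullity bound and its attainment}

\begin{thm}\label{thm:upper}
Let $V\subseteq\R^{n+1}$ be a subspace of codimension $m$ containing $\one$.
For every partition space $B$,
\[
    \msd(\Ered(V))\leq\dist(V,B).
\]
In particular, $\msd(\Ered(V))\leq\min\{m,n-m\}$.
\end{thm}

\begin{proof}
Let $V=U_0\supsetneq\cdots\supsetneq U_d$ be a facial-reduction sequence. Each
$U_j$ contains $\one$, because $\one\one^T$ is feasible. Each $U_j$ lies in
$V$, so by Lemma~\ref{lem:diagonal} the matrices in \eqref{eq:step} may be
taken diagonal with trace zero. Starting from $B_0:=B$,
Lemma~\ref{lem:descent} produces partition spaces $B_1,\ldots,B_d$ with
\[
    \dist(U_0,B_0)>\dist(U_1,B_1)>\cdots>\dist(U_d,B_d)\geq0.
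\]
These are integers, so $d\leq\dist(V,B)$. The partition into singletons gives
$\dist(V,\R^{n+1})=m$. The partition with one block gives
$\dist(V,\R\one)=n-m$.
\end{proof}

\begin{cor}[Hu's theorem]\label{cor:main}
Let $0<m<n$. If $\rank(A)=m$ and $P(A,b)\neq\emptyset$, then
\[
    \sd(\mathcal R(A,b))\leq\min\{m,n-m\},
\]
and equality holds for some $A$ of rank $m$ with $b=0$. Over all ranks,
\[
    \max_{A,b:\,P(A,b)\neq\emptyset}\sd(\mathcal R(A,b))=
    \begin{cases}
        1,&n=1,\\
        \lfloor n/2\rfloor,&n\geq2.
    \end{cases}
\]
For $n\geq2$, the maximum is reached by a system with $P(A,0)=\{0\}$.
\end{cor}

\begin{proof}
For every rank $0\leq m\leq n$, Lemmas~\ref{lem:form} and~\ref{lem:merge} and
Theorem~\ref{thm:upper} give
\[
    \sd(\mathcal R(A,b))\leq\max\bigl\{1,\min\{m,n-m\}\bigr\}.
\]
This implies all the upper bounds. For $0<m<n$, Lemma~\ref{lem:form} realizes
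the subspace \eqref{eq:example} by a system $Ax=0$ of rank $m$, and
Proposition~\ref{prop:lower} gives equality. For $n\geq2$ and
$m=\lceil n/2\rceil$, this relaxation has degree $n-m=\lfloor n/2\rfloor$ and
only one feasible matrix. Distinct points of $P(A,0)$ lift to distinct feasible
matrices, so $P(A,0)=\{0\}$. For $n=1$, the equation $x_1=0$ leaves only the
singular matrix $e_0e_0^T$ feasible, so one step is needed.
\end{proof}

Proposition~\ref{prop:lower} and Theorem~\ref{thm:upper} also give
$\sd(\Ered(V))=\msd(\Ered(V))=\min\{m,n-m\}$ for the subspace
\eqref{eq:example}. The bound is thus sharp for the reduced formulation as
well.

\subsection{A refinement for individual systems}

Other partitions take the column structure of $A$ into account. For
$T\subseteq\{1,\ldots,n\}$, let $A_T$ consist of the columns of $A$ indexed by
$T$.

\begin{cor}\label{cor:columns}
If $\rank(A)=m$ and $P(A,b)\neq\emptyset$, then for every $T$,
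\[
    \sd(\mathcal R(A,b))\leq\max\{1,\ n-m-|T|+2\rank(A_T)\}.
\]
\end{cor}

\begin{proof}
Take $Q$ and $V$ from \eqref{eq:Q}. Let $B$ be the partition space whose blocks
are the singletons of $T$ and the set $\{0,\ldots,n\}\setminus T$. The vectors
$\binom{1}{\bar x}$ and $e_i$, $i\in T$, form a basis of $Q^{-1}B$, and
$(-b\ \ A)$ maps this space onto $\range(A_T)$. Therefore
$\dim(V\cap B)=|T|+1-\rank(A_T)$, and
$\dist(V,B)=n-m-|T|+2\rank(A_T)$. Apply Lemmas~\ref{lem:form}
and~\ref{lem:merge} and Theorem~\ref{thm:upper}.
\end{proof}

The choices $T=\emptyset$ and $T=\{1,\ldots,n\}$ recover \eqref{eq:main}. The
gain from other choices can be large. If $n=2m$ and some $m+1$ columns of $A$
span a line, then Corollary~\ref{cor:columns} gives the bound $1$, whereas
\eqref{eq:main} gives $n/2$.

\section{Conclusion}

The rank and the nullity in Hu's theorem are the distances from one subspace to
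the finest and the coarsest partition spaces. Each facial-reduction step of the
reduced formulation lowers the distance to the nearest partition space. This
proves both bounds at once, for every choice of exposing matrices, and Hu's
polynomial example shows that no better bound depends on rank and nullity
alone.

\end{document}
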